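\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\XOR}{XOR}
\DeclareMathOperator{\GT}{GT}
\DeclareMathOperator{\GHD}{GHD}
\DeclareMathOperator{\IC}{IC}
\def\ext{{\mathrm{ext}}}
\newcommand{\ICs}{\IC^{\star}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\allowdisplaybreaks

\begin{document}

\title{Amplifying a small advantage:\\ prior-free information complexity below one bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask two questions about a two-party protocol whose prior-free information cost $J$, internal or external, is less than one bit. (1) What can it do? We show that its expected output is exactly an additive function of the two inputs, plus $O(J)$ times the expected output of a protocol of cost one. (2) If it computes a Boolean-valued function with point-wise error $1/2-\epsilon$, what does it cost to raise the advantage from $\epsilon$ to $k\epsilon\le 1/4$? A majority vote costs $O(k^2J)$. We show that $O(kJ+k^2J^2+k\epsilon\log\log 4k)$ suffices. In particular, cost $O(\epsilon)$ at advantage $\epsilon$ implies cost $O(\log\log(1/\epsilon))$ at error $1/4$, where a majority vote gives $O(1/\epsilon)$. For $J$ at least a constant times $\epsilon^2$, a slightly refined form of the bound is tight for partial functions, and also for total functions when $kJ\le1$. We also determine the prior-free information complexity of greater-than and of Gap-Hamming, up to constant factors, for all $\epsilon\le 1/4$. All constants are absolute. For partial functions, priors range over all input pairs.
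\end{abstract}

\section{Introduction}

Information complexity measures what a protocol reveals about its inputs \cite{BJKS04,BBCR13,Bra15}. Unlike the length of a protocol, this quantity can be positive and far smaller than one bit. That is the typical situation when a function has to be computed only with a small \emph{advantage} $\epsilon$, that is, with error $1/2-\epsilon$. This regime was used by Braverman and Moitra \cite{BM13} in their work on extended formulations. It was studied for general functions by Li \cite{Li18}, continuing \cite{DFHL18}.

Two ways of profiting from a large error appear in \cite{Li18}. The first is to \emph{give up}: run an accurate protocol with probability $O(\epsilon)$, and otherwise guess. This costs $O(\epsilon)$ times the original information. Li shows that it is exactly optimal for the external information of $\XOR$ under the uniform distribution on the diagonal. The second is to \emph{whisper}: each player sends one almost unbiased bit. This computes $\AND$ at cost $O(\epsilon^2)$ \cite{BM13}. Is there a third way? And can the trade be reversed, so that a cheap protocol with a large error yields a cheap protocol with a small one?

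We answer both questions for prior-free information complexity with point-wise error. Throughout, $\ICs$ stands for either the internal measure $\IC$ or the external measure $\IC^\ext$, and $0<\epsilon\le1/4$. Functions may be partial, in which case priors still range over all input pairs. All implicit constants are \emph{absolute}. In particular they do not depend on the function or on the sizes of the input sets.

There is no third way. Let outputs be $\pm1$, and let $B_\pi(x,y)$ be the expected output of a protocol $\pi$. If $\ICs(\pi)\le J\le 1$, we construct a protocol $\tau$ with $\ICs(\tau)\le1$ such that, for every input,
\begin{equation}\label{eq:intro-structure}
B_\pi(x,y)=c+a(x)+b(y)+2^{15}J\cdot B_\tau(x,y),\qquad |a(x)|,|b(y)|\le3\sqrt J,
\end{equation}
see Theorem \ref{thm:structure}. The terms $a$ and $b$ are whispers, and the last term is a protocol that usually gives up. Thus the non-additive part of $B_\pi$ can be magnified by a factor of order $1/J$ with one bit of information. A majority vote with that budget magnifies only by $1/\sqrt J$.

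This makes it possible to reverse the trade. Let $\sigma=\ICs(f,1/2-\epsilon)/\epsilon$ be the price per unit of advantage. We show
\begin{equation}\label{eq:intro-amplify}
\ICs(f,1/4)=O\big(\sigma^2+\log\log(1/\epsilon)\big),
\end{equation}
see Corollary \ref{cor:bounded}. A majority vote gives $O(\sigma/\epsilon)$. It follows that
\begin{equation}\label{eq:intro-lower}
\ICs(f,1/2-\epsilon)=\Omega\Big(\epsilon\sqrt{\ICs(f,1/4)}\Big)
\end{equation}
whenever $\ICs(f,1/4)\ge C\log\log(1/\epsilon)$, where $C$ is a constant. The same bound holds for \emph{every} $\epsilon$ if $f$ depends only on $x\oplus y$, or if $f$ has $n$-bit inputs, $n\ge2$, and $\ICs(f,1/4)\ge C\log n$.

More generally, let $L(z)=\log(1+\log(1+z))$. This function is of order $z$ for small $z$, and of order $\log\log z$ for large $z$. Theorem \ref{thm:amplify} says that if advantage $\epsilon$ costs at most $J$, then advantage $k\epsilon$, for $1\le k\le 1/(4\epsilon)$, costs at most a constant times
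\begin{equation}\label{eq:Phi}
\Phi(\epsilon,k,J)=kJ+k^2J\min\{J,1\}+k\epsilon\,L(kJ/\epsilon).
\end{equation}
So until the cost reaches one bit, it is linear in the advantage up to a doubly logarithmic term. The bound \eqref{eq:Phi} is tight in all three parameters once $J\ge C\epsilon^2$, see Theorem \ref{thm:tight}. (Every function that takes both values costs $\Omega(\epsilon^2)$.) When $kJ\le1$, the extremal function is the greater-than function $\GT_N$ on $\{1,\dots,N\}$, which is total. For the middle term we use the $n$-bit Gap-Hamming problem $\GHD_n$, which is partial. We determine the dependence on $\epsilon$ for both, see Table \ref{table:results}. Since $\GT_2$ is $\AND$ up to relabelling, the formula for $\GT_N$ interpolates between the $\Theta(\epsilon^2)$ of \cite{BM13,Li18} and the $\Theta(\log\log N)$ of \cite{BW16}.

\begin{table}[ht!]
\centering
\caption{Comparison with the bounds obtained by a majority vote ($N$ and $n$ large).}\label{table:results}
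\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
 & by majority vote & this work\\
\hline
$\ICs(f,1/4)$ & $O(\sigma/\epsilon)$ & $O(\sigma^2+\log\log(1/\epsilon))$\\
\hline
$\ICs(\GT_N,1/2-\epsilon)$ & $\Omega(\epsilon^2\log\log N)$, from \cite{BW16} & $\Theta(\epsilon L(\epsilon N^2))$\\
\hline
$\ICs(\GHD_n,1/2-\epsilon)$ & $\Omega(\epsilon^2n)$, from \cite{KLLRX15} & $\Theta(\epsilon\sqrt n+\epsilon^2n)$\\
\hline
\end{tabular}
\end{table}

To our knowledge, the majority vote was the best general way to pass from a large error to a bounded error in information complexity. It is used in \cite[Remark 1]{BW16}, and the general lower bound in \cite[Theorem 1.1]{KLLRX15} is also quadratic in the advantage. More is known for particular functions. Disjointness costs $\Theta(\epsilon n)$ \cite{BM13}, and Cai and Zhu \cite{CZ26} determine the cost of inner product under uniform inputs at every error, up to an additive constant. Square-root bounds analogous to \eqref{eq:intro-lower} are known for decision trees \cite{GLSS19,BBGM22}, where each query has unit cost and whispering is not available.

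Our proof of \eqref{eq:intro-structure} borrows several ideas. It starts from the ``private cheating'' of \cite{DFHL18,Li18}, which was used there to save information at a small error. Each player then reports a posterior bias in place of a bit. Posterior biases are used for amplification by Ben-David and Blais \cite{BB20}, and together with the rectangle property in the XOR lemmas of \cite{Yu22,SY25,She26}. Sherstov \cite{She26} also lets the players output vectors that are later rounded. We collect the biases from about $1/J$ runs into two short vectors, and round them by Krivine's method \cite{Kri79}. A Bernoulli factory \cite{NP05,Hub16} makes the result exact.

Section \ref{sec:def} fixes notation and collects tools. Section \ref{sec:structure} proves \eqref{eq:intro-structure}, and Section \ref{sec:amplify} proves the amplification bounds. Section \ref{sec:eg} treats $\GT_N$ and $\GHD_n$ and deduces tightness. Section \ref{sec:prob} lists open problems.

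\section{Information complexity and some tools}\label{sec:def}

\subsection{Notation}

Logarithms are in base $2$, and $h$ is the binary entropy. A \emph{sign} is an element of $\{-1,1\}$. To \emph{guess} is to output a uniformly random sign. The power series of $h$ at $1/2$ gives
\begin{equation}\label{eq:entropy}
\frac{z^2}{2\ln 2}\le 1-h\Big(\frac{1+z}{2}\Big)\le z^2\qquad(|z|\le1).
\end{equation}
The function $L$ is increasing and concave on $[0,\infty)$, with $L(0)=0$ and $L(1)=1$. We will freely use
\[
L(z)\le 3z,\qquad L(z)\ge\min\{z,1\},\qquad L(zz')\le L(z)+L(z'),\qquad L(Cz)\le CL(z)\ \text{ for } C\ge1.
\]

\subsection{Information complexity and the rectangle property}

The input sets $\cX,\cY$ are finite. A protocol $\pi$ is a finite protocol tree with private and public coins, defined on all of $\cX\times\cY$. Public coins take finitely many values and belong to the transcript. Each transcript $t$ has an output $s(t)\in\{-1,1\}$. The \emph{rectangle property} \cite{BJKS04} says that the probability of $t$ on input $(x,y)$ has the form $\alpha_t(x)\beta_t(y)$ with $\alpha_t,\beta_t\ge0$. The \emph{bias} of $\pi$ is
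\[
B_\pi(x,y)=\sum_t s(t)\alpha_t(x)\beta_t(y).
\]
A \emph{function} $f$ assigns signs to a subset of $\cX\times\cY$, its domain. The protocol $\pi$ computes $[f,1/2-\epsilon]$ if it errs with probability at most $1/2-\epsilon$ at each point of the domain. Equivalently, $fB_\pi\ge2\epsilon$ on the domain. We call $f$ an \emph{XOR function} if $\cX=\cY=\{0,1\}^n$ and $f(x,y)=g(x\oplus y)$ for some, possibly partial, $g$.

Let $XY\sim\mu$, and let $\Pi$ be the transcript. The internal and external costs are $\IC_\mu(\pi)=I(\Pi;X|Y)+I(\Pi;Y|X)$ and $\IC^\ext_\mu(\pi)=I(\Pi;XY)$. Put
\[
\ICs(\pi)=\max_\mu\ICs_\mu(\pi),\qquad \ICs(f,\eta)=\inf_{\pi\text{ computes }[f,\eta]}\ICs(\pi),
\]
where $\mu$ ranges over \emph{all} distributions on $\cX\times\cY$. In \cite{Li18} the maximum is taken after the infimum, which gives the same value \cite{Bra15}. Indeed, both costs are continuous and concave in $\mu$, and affine under public mixtures of protocols, so the minimax theorem of \cite{Fan53} applies.

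We call $\ICs(\pi)$ the \emph{cost} of $\pi$. One has $\IC(\pi)\le\IC^\ext(\pi)$ \cite{BBCR13}, and both are at most the number of bits sent. By \eqref{eq:entropy}, sending one sign whose mean on every input lies in $[-z,z]$ costs at most $z^2$.

Suppose a protocol proceeds in stages. In stage $i$ the players run, with fresh coins, a protocol $\pi_i$ determined by the transcript so far. Then its cost is at most
\begin{equation}\label{eq:stages}
\max_{x,y}\ \Ex\Big[\sum_i\ICs(\pi_i)\ \Big|\ \text{input }(x,y)\Big].
\end{equation}
This follows from the chain rule, since conditioning on the earlier stages only changes the prior of $\pi_i$. We use \eqref{eq:stages} whenever we compose or mix protocols.

\subsection{Some tools}

The first lemma combines giving up with the majority vote.

\begin{lemma}[Scaling]\label{lem:scale}
For every protocol $\pi$ and $\lambda>0$, there is a protocol $\pi'$ of cost $O(\lambda+\lambda^2)\ICs(\pi)$ such that, on every input, $B_{\pi'}$ is positive, negative or zero according as $B_\pi$ is, and $|B_{\pi'}|\ge\min\{\lambda|B_\pi|,1/2\}$.
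\end{lemma}

\begin{proof}
If $\lambda\le1$, run $\pi$ with probability $\lambda$ and otherwise guess. If $\lambda>1$, take the majority of $m$ runs, where $m$ is the least odd integer with $m\ge12\lambda^2$. The new bias is $g(B_\pi)$, where $g$ is odd and $g'(z)$ is a positive multiple of $(1-z^2)^{(m-1)/2}$. So $g$ is increasing and concave on $[0,1]$. By Hoeffding's inequality, $g(1/(2\lambda))\ge1-2e^{-3/2}>1/2$. The claim follows.
\end{proof}

We say that $\pi'$ is $\pi$ \emph{scaled by} $\lambda$. We also need three known results.

\begin{lemma}[\cite{Kri79}, see also \cite{AN06}]\label{lem:krivine}
Let $u_x$ $(x\in\cX)$ and $v_y$ $(y\in\cY)$ be Euclidean vectors of norm at most $1$. There is a public-coin protocol that sends two bits and has bias exactly $\langle u_x,v_y\rangle/2$.
\end{lemma}

Krivine's rounding assigns random signs to unit vectors, with correlation exactly $0.56\ldots$ times their inner product. To get the stated form, pad the vectors with two new coordinates and guess with a suitable probability.

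\begin{lemma}[{\cite[Theorem 1]{Hub16}}]\label{lem:factory}
There is a randomized algorithm that, given independent flips of a coin with unknown probability of heads $p\in[0,1/4]$, outputs heads with probability exactly $2p$. It uses at most $38$ flips in expectation.
\end{lemma}

Let $[N]=\{1,\dots,N\}$. Define $\GT_N$ on $[N]\times[N]$ to be $1$ if $x\ge y$, and $-1$ otherwise.

\begin{lemma}[\cite{Nis93}]\label{lem:nisan}
There is a public-coin protocol that computes $[\GT_N,1/3]$ and sends $O(L(N))$ bits.
\end{lemma}

\section{The structure of protocols below one bit}\label{sec:structure}

In this section $\pi$ is a protocol with $\ICs(\pi)\le J$, and $B=B_\pi$. Fix any input $(x_0,y_0)$ and let
\[
D(x,y)=B(x,y)-B(x,y_0)-B(x_0,y)+B(x_0,y_0).
\]

\subsection{Private cheating}

Define a protocol $\widetilde\pi$ as follows. Alice privately draws a uniform sign $S$. She lets $X'$ be her true input if $S=1$, and $x_0$ otherwise. Bob obtains $Y'$ in the same way from a sign $T$ and from $y_0$. They run $\pi$ on $X'Y'$. For a transcript $t$, put
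\[
\phi_t(x)=\frac{\alpha_t(x)-\alpha_t(x_0)}{\alpha_t(x)+\alpha_t(x_0)},\qquad
\psi_t(y)=\frac{\beta_t(y)-\beta_t(y_0)}{\beta_t(y)+\beta_t(y_0)},
\]
where $\alpha_t,\beta_t$ refer to $\pi$, and $0/0=0$. These numbers lie in $[-1,1]$. Alice knows the first and Bob knows the second.

\begin{lemma}\label{lem:cheat}
We have $\ICs(\widetilde\pi)\le J$. If $t$ is the random transcript of $\widetilde\pi$ on a fixed input $(x,y)$, then
\begin{equation}\label{eq:moments}
\Ex[s(t)\phi_t(x)\psi_t(y)]=\frac{D(x,y)}4,\qquad \Ex[\phi_t(x)^2+\psi_t(y)^2]\le\frac32J.
\end{equation}
\end{lemma}

\begin{proof}
Let $XY$ have any distribution, and let $\Pi$ be the transcript of $\widetilde\pi$. By data processing, $I(\Pi;XY)\le I(\Pi;X'Y')$. Since $T$ is independent of $XY$, and $YT$ determines $Y'$,
\[
I(\Pi;X|Y)\le I(\Pi;X|YT)\le I(\Pi;XYT|Y')\le I(\Pi;X'|Y').
\]
The symmetric inequality holds for $I(\Pi;Y|X)$. So each cost of $\widetilde\pi$ is at most the corresponding cost of $\pi$ under the distribution of $X'Y'$.

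Now fix $(x,y)$. The probability of $t$ is $\frac14(\alpha_t(x)+\alpha_t(x_0))(\beta_t(y)+\beta_t(y_0))$. Hence the first expectation equals
\[
\frac14\sum_ts(t)\big(\alpha_t(x)-\alpha_t(x_0)\big)\big(\beta_t(y)-\beta_t(y_0)\big)=\frac{D(x,y)}4.
\]
By Bayes' rule, $\phi_t(x)=\Ex[S|\Pi=t]$. Since $X'$ and $Y'$ are now independent, \eqref{eq:entropy} gives
\[
\frac{\Ex[\phi_t(x)^2]}{2\ln2}\le I(\Pi;S)\le I(\Pi;X')\le I(\Pi;X'|Y').
\]
Add the same inequality for Bob, and use $\IC(\pi)\le J$ and $2\ln2<3/2$.
\end{proof}

We record two consequences, which are of the same kind as the Hellinger distance estimates in \cite{BJKS04}.

\begin{corollary}\label{cor:local}
For all $x,x'\in\cX$ and $y,y'\in\cY$,
\begin{gather}
|B(x,y)-B(x,y')-B(x',y)+B(x',y')|\le3J,\label{eq:four}\\
|B(x,y)-B(x',y)|\le3\sqrt J,\qquad |B(x,y)-B(x,y')|\le3\sqrt J.\label{eq:two}
\end{gather}
\end{corollary}

\begin{proof}
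By \eqref{eq:moments}, $|D|\le2\Ex[\phi_t^2+\psi_t^2]\le3J$. On input $(x,y_0)$ we have $2\Ex[s(t)\phi_t(x)]=B(x,y_0)-B(x_0,y_0)$, and this is at most $2\sqrt{3J/2}$ in absolute value. The same holds for Bob, and $(x_0,y_0)$ was arbitrary.
\end{proof}

\subsection{The decomposition}

Inequality \eqref{eq:four} says that the entries of $D/J$ are bounded. The next theorem says that a constant multiple of $D/J$ is the bias of a protocol of bounded cost. Let $K=2^{15}$.

\begin{theorem}\label{thm:structure}
Let $0<J\le1$ and $\ICs(\pi)\le J$. There are $c\in[-1,1]$, functions $a:\cX\to\mathbb R$ and $b:\cY\to\mathbb R$ with $|a|,|b|\le3\sqrt J$, and a protocol $\tau$ with $\ICs(\tau)\le1$, such that on every input
\[
B_\pi(x,y)=c+a(x)+b(y)+KJ\cdot B_\tau(x,y).
\]
Moreover, the last term is at most $3J$ in absolute value.
\end{theorem}

\begin{proof}
Let $c=B(x_0,y_0)$, $a(x)=B(x,y_0)-c$ and $b(y)=B(x_0,y)-c$. Then $B=c+a+b+D$. By Corollary \ref{cor:local}, it remains to construct $\tau$ with $B_\tau=D/(KJ)$. Let $n=\lceil1/(4J)\rceil$, so that $1/4\le nJ\le5/4$ and $(n-1)J\le1/4$. Consider the protocol $\tau_0$ in Figure \ref{fig:magnify}.

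\begin{figure}[ht!]
\begin{framed}
On input $(x,y)$:
\begin{itemize}
\item[(1)] Run $\widetilde\pi$ independently $n$ times, obtaining transcripts $t_1,\dots,t_n$.
\item[(2)] Alice sets $P_i=1$ if $\sum_{j<i}\phi_{t_j}(x)^2\le1$, and $P_i=0$ otherwise. Bob defines $Q_i$ in the same way from the numbers $\psi_{t_j}(y)$.
\item[(3)] Apply Lemma \ref{lem:krivine} to the vectors $u,v\in\mathbb R^n$ given by
\[
u_i=P_i\,\phi_{t_i}(x)/\sqrt2,\qquad v_i=Q_i\,s(t_i)\psi_{t_i}(y)/\sqrt2.
\]
\end{itemize}
\end{framed}
\caption{The protocol $\tau_0$, which magnifies $D$.}\label{fig:magnify}
\end{figure}

Since $|\phi_t|,|\psi_t|\le1$, both vectors have norm at most $1$. Given the transcripts, $u$ depends only on $x$ and $v$ only on $y$. Hence $\tau_0$ is well defined, and it costs at most $nJ+2<4$.

Fix $(x,y)$, and let $p=p(x,y)=\frac1n\sum_i\Pr[P_iQ_i=0]$. By Markov's inequality and \eqref{eq:moments},
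\[
p\le\frac1n\sum_{i=1}^n(i-1)\frac32J=\frac34(n-1)J\le\frac14.
\]
The product $P_iQ_i$ is determined by $t_1,\dots,t_{i-1}$, so it is independent of $t_i$. Therefore
\begin{equation}\label{eq:wald}
B_{\tau_0}(x,y)=\frac14\sum_{i=1}^n\Ex[P_iQ_i]\,\frac{D(x,y)}4=\frac{n(1-p)}{16}D(x,y).
\end{equation}

Next we remove the factor $1-p$, which depends on the input. The players can flip a coin with probability of heads $p$ at cost less than $4$. They perform steps (1) and (2) afresh, choose $i\in[n]$ publicly and uniformly, and announce $P_i$ and $Q_i$. By Lemma \ref{lem:factory}, with public auxiliary randomness, they can then flip a coin with probability of heads $2p$. We now use a geometric series, as in \cite{NP05}. The players publicly draw an integer $G\ge0$ with $\Pr[G=g]=2^{-g-1}$, and flip the $2p$-coin $G$ times. All the flips are heads with probability
\[
\sum_{g\ge0}2^{-g-1}(2p)^g=\frac1{2(1-p)}.
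\]
In that event they run $\tau_0$ with fresh coins, and otherwise they guess. By \eqref{eq:wald}, this procedure has bias exactly $nD/32$. Since $\Ex G=1$, on each input the expected sum of the costs of its stages is at most $4(38+1)=156$.

Finally we make the procedure finite. Stop and guess if it asks for more than $r$ flips of the $p$-coin. Then $G$ and the auxiliary randomness only select one of finitely many decision trees on $r$ flips, so we have a finite protocol. By \eqref{eq:stages} it costs at most $156$. Its bias is $nD/32+E$, where $E\to0$ on each input as $r\to\infty$. Let $\eta=1/(\lceil\log|\cX|\rceil+1)$, and choose $r$ so that $|E|\le\eta$ everywhere. Define $\tau_1$ as follows:
\begin{itemize}
\item with probability $1/2$, run the stopped procedure;
\item with probability $\eta/2$, Alice sends $x$ and Bob announces a sign of mean $-E(x,y)/\eta$;
\item otherwise guess.
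\end{itemize}
Then $B_{\tau_1}=nD/64$ and $\ICs(\tau_1)\le79$. Let $\tau$ run $\tau_1$ with probability $64/(KnJ)\le1/128$, and otherwise guess. It has bias $D/(KJ)$ and cost at most $1$.
\end{proof}

The following corollary makes precise the claim that whispering and giving up are the only two ways to use a large error.

\begin{corollary}\label{cor:normal}
If $\ICs(\pi)\le J$ and $0<J\le1/K$, then $B_\pi/4$ is the bias of a protocol of cost $O(J)$ that publicly chooses among four actions: output a sign independent of the input; let Alice announce one sign; let Bob announce one sign; run a protocol of cost at most $1$ with probability $KJ$ and otherwise guess.
\end{corollary}

\begin{proof}
Choose uniformly. Use the means $c$, $a(x)$, $b(y)$ and the protocol $\tau$ of Theorem \ref{thm:structure}. The cost is at most $(9J+9J+KJ)/4$.
\end{proof}

\section{Trading a large error back for information}\label{sec:amplify}

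\subsection{Inputs with a small bias}

We cannot divide the additive part of the bias by $J$ on all inputs, as it may be of order $\sqrt J$. We do so where it is small, and cancel the output elsewhere by a random sign.

\begin{lemma}\label{lem:small}
Let $0<J\le1$ and $\ICs(\pi)\le J$. There is a protocol $\rho$ of cost at most $3$ with
\[
B_\rho(x,y)=w(x,y)\,\frac{B_\pi(x,y)}{5KJ},
\]
where $0\le w\le1$, and $w(x,y)\ge1/2$ whenever $|B_\pi(x,y)|\le12J$.
\end{lemma}

\begin{proof}
Take $c,a,b,\tau$ from Theorem \ref{thm:structure}. The players publicly choose a uniform $\theta\in\{0,1/2\}$, and privately write
\begin{equation}\label{eq:cells}
\frac{c+a(x)}{2KJ}+\theta=i+\xi,\qquad\frac{-b(y)}{2KJ}+\theta=j+\zeta,
\end{equation}
with $i,j\in\mathbb Z$ and $\xi,\zeta\in[0,1)$. They produce a sign $Z$ by a public choice among three actions. With probability $2/5$ Alice sends a sign of mean $\xi$. With probability $2/5$ Bob sends a sign of mean $-\zeta$. With probability $1/5$ they run $\tau$. They also draw independent uniform public signs $r_l$, one for each integer $l$ that can occur in \eqref{eq:cells}. Alice sends $r_i$, Bob sends $r_j$, and the output is $r_ir_jZ$. The cost is at most $3$.

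Fix the input and $\theta$. If $i\ne j$, the output has mean $0$. If $i=j$, its mean is
\[
\frac{2(\xi-\zeta)+B_\tau}5=\frac{c+a+b+KJB_\tau}{5KJ}=\frac{B_\pi}{5KJ}.
\]
So the formula holds with $w=\Pr_\theta[i=j]$. If $|B_\pi|\le12J$, then $|c+a+b|\le15J$. The two numbers in \eqref{eq:cells} then differ by less than $1/2$, so $i=j$ for at least one value of $\theta$.
\end{proof}

\subsection{The amplification theorem}

\begin{theorem}\label{thm:amplify}
Let $f$ be a function, $0<\epsilon\le\delta\le1/4$ and $k=\delta/\epsilon$. If $\ICs(f,1/2-\epsilon)\le J$, then
\[
\ICs(f,1/2-\delta)=O\Big(kJ+k^2J\min\{J,1\}+\delta L(kJ/\epsilon)\Big).
\]
The last term can be replaced by $\delta L(|\cX|)$. If $f$ is an XOR function, it can be omitted.
\end{theorem}

\begin{proof}
The bounds are continuous in $J$. So we may assume that $J>0$ and that some $\pi$ of cost at most $J$ computes $[f,1/2-\epsilon]$. Write $B=B_\pi$ and $z=kJ/\epsilon$. Scaling $\pi$ by $k$ computes $[f,1/2-\delta]$ at cost $O(k^2J)=O(\delta z)$. This proves all three claims if $J\ge1$, and the first two if $z\le1$. Assume now $J<1$ and, for the first two claims, $z>1$.

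Call an input in the domain of $f$ \emph{small} if $|B|\le12J$, \emph{large} if $|B|\ge\sqrt{\delta J}$, and \emph{medium} if it is neither. We use one protocol for each kind.

\medskip
\noindent\textbf{Small inputs.} Let $\pi_1$ be the protocol $\rho$ of Lemma \ref{lem:small}, scaled by $5KkJ$. It costs $O(kJ+k^2J^2)$, and $fB_{\pi_1}\ge0$ on the whole domain. On small inputs $fB_\rho\ge\epsilon/(5KJ)$, so $fB_{\pi_1}\ge\delta$.

\medskip
\noindent\textbf{Large inputs.} Let $\pi_2$ be $\pi$ scaled by $\sqrt{\delta/J}$. It costs $O(\sqrt{\delta J}+\delta)=O(J+\delta)$. We have $fB_{\pi_2}\ge0$ on the whole domain, and $fB_{\pi_2}\ge\delta$ on large inputs.

\medskip
\noindent\textbf{Medium inputs.} Let $A=c+a(x)+b(y)$ be the additive part from Theorem \ref{thm:structure}. On a medium input $|A-B|\le3J<|B|/4$, and $2\epsilon\le|B|<\sqrt{\delta J}=\epsilon\sqrt z$. Hence $A$ has the sign of $f$, and $\frac32\le|A|/\epsilon\le\frac54\sqrt z$. Alice computes $i=\lfloor(c+a(x))/\epsilon\rfloor$ and Bob computes $j=\lfloor-b(y)/\epsilon\rfloor$. Since $|i-j-A/\epsilon|<1$, the integer $i-j$ has the sign of $f$, and
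\[
0<|i-j|\le M:=\lceil3\sqrt z\rceil.
\]
Thus $\lfloor i/M\rfloor$ and $\lfloor j/M\rfloor$ differ by at most $1$. The players compare these two numbers by exchanging their residues modulo $3$. If the residues agree, they compare $i\bmod M$ and $j\bmod M$ by Lemma \ref{lem:nisan}. This protocol $\pi_3$ sends $O(L(M))=O(L(z))$ bits on every input, and $fB_{\pi_3}\ge1/3$ on medium inputs.

\medskip
Now run $\pi_1,\pi_2,\pi_3$ with probabilities $1/3,1/3,\delta/6$, respectively, and otherwise guess. The product of $f$ and the bias is at least $\delta/3-\delta/6$ on small and large inputs, and at least $\delta/18$ on medium inputs. After scaling by $36$, the protocol computes $[f,1/2-\delta]$. As $L(z)\ge1$, its cost is $O(kJ+k^2J^2+\delta L(z))$. This is the first claim.

For the second claim we change only $\pi_3$. List the possible values of $c+a(x)$ in increasing order. Then $A>0$ exactly when the position of Alice's value exceeds the number of listed values that are at most $-b(y)$. By Lemma \ref{lem:nisan}, this can be decided with error $1/3$ using $O(L(|\cX|))$ bits.

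For the third claim, we may assume that $f$ takes both values. Let the players add a common uniform public string to their inputs before running $\pi$. The protocol still computes $[f,1/2-\epsilon]$ at cost at most $J$, and now $B$ depends only on $x\oplus y$. For fixed $x,x'$, the function $y\mapsto B(x,y)-B(x',y)$ has average $0$. By \eqref{eq:four}, any two of its values differ by at most $3J$. Hence $|B(x,y)-B(x',y)|\le3J$. Every column of $B$ contains all the values of $B$, and these have both signs. Therefore
\begin{equation}\label{eq:xor-small}
2\epsilon\le|B|\le3J\quad\text{on the domain of }f.
\end{equation}
So all inputs are small, and $\pi_1$ scaled by $2$ computes $[f,1/2-\delta]$.
\end{proof}

\subsection{Consequences}

For $0<\epsilon\le1/4$, let $\sigma(\epsilon)=\ICs(f,1/2-\epsilon)/\epsilon$. Giving up shows that $\sigma$ is nondecreasing. Below one bit it can grow only very slowly.

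\begin{corollary}\label{cor:linear}
Let $0<\epsilon\le\delta\le1/4$ and suppose $\ICs(f,1/2-\delta)\le1$. Then
\[
\sigma(\epsilon)\le\sigma(\delta)\le O\big(\sigma(\epsilon)+L(\delta/\epsilon)\big).
\]
If $f$ is an XOR function, then $\sigma(\delta)=\Theta(\sigma(\epsilon))$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:amplify} with $J=\epsilon\sigma(\epsilon)$. We have $kJ=\delta\sigma(\epsilon)\le\delta\sigma(\delta)\le1$, so the second term is at most the first. The third term always satisfies
\begin{equation}\label{eq:third}
\delta L(kJ/\epsilon)\le\delta L(k)+\delta L(J/\epsilon)\le\delta L(k)+3kJ.\qedhere
\end{equation}
\end{proof}

Inequality \eqref{eq:third} also gives the form of Theorem \ref{thm:amplify} stated in the abstract.

\begin{corollary}\label{cor:bounded}
For every function $f$ and every $0<\epsilon\le1/4$,
\[
\ICs(f,1/4)=O\Big(\sigma(\epsilon)^2+\min\{\log\log(1/\epsilon),\,L(|\cX|)\}\Big).
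\]
If $f$ is an XOR function, then $\ICs(f,1/4)=O(\sigma(\epsilon)^2)$.
\end{corollary}

\begin{proof}
Write $\sigma=\sigma(\epsilon)$. Apply Theorem \ref{thm:amplify} with $\delta=1/4$ and $J=\epsilon\sigma$, so that $kJ=\sigma/4$. The first claim follows from \eqref{eq:third} and $\sigma\le1+\sigma^2$, because the minimum is at least $1$. For an XOR function we get $O(\sigma+\sigma^2)$. If $f$ takes both values, then $\sigma\ge2/3$ by \eqref{eq:xor-small}, whose proof is valid for every $J$. Otherwise $\ICs(f,1/4)=0$.
\end{proof}

Rearranging gives \eqref{eq:intro-lower} under each of the conditions listed there.

\section{Tight examples}\label{sec:eg}

Since $\IC\le\IC^\ext$, we prove upper bounds for external cost and lower bounds for internal cost.

\subsection{The greater-than example}

\begin{theorem}\label{thm:GT}
For every $N\ge2$ and every $0<\epsilon\le1/4$,
\[
\ICs(\GT_N,1/2-\epsilon)=\Theta\big(\epsilon L(\epsilon N^2)\big).
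\]
\end{theorem}

So the cost is of order $\epsilon^2N^2$ up to $\epsilon\approx N^{-2}$, and of order $\epsilon\log\log(\epsilon N^2)$ beyond. We first prove a bound that loses an additive constant, and so says nothing below one bit. Its proof is the sampling argument of Braverman and Weinstein \cite{BW16}, written with vectors and combined with Hilbert's inequality. Lemma \ref{lem:small} will then remove the loss.

\begin{lemma}\label{lem:GT}
If a protocol $\rho$ satisfies $\GT_M\cdot B_\rho\ge\gamma>0$ on $[M]\times[M]$, then $\gamma L(M)=O(\IC(\rho)+1)$.
\end{lemma}

\begin{proof}
As $\gamma\le1$, we may assume $M\ge16$. Let $H(x,y)=1/(x-y+1/2)$, which has the sign of $\GT_M$. Let $W=\sum_{x,y}|H(x,y)|$ and $XY\sim\mu=|H|/W$. The $j$th largest entry in each row of $|H|$ is at least $1/j$, so $W\ge M\ln M$. The operator norm of $H$ is less than $4$. This follows from $H(x,y)=\frac1{2\mathrm i}\int_0^{2\pi}e^{\mathrm i(x-y+1/2)\theta}\,d\theta$ by Cauchy--Schwarz and Parseval's identity.

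Let $\alpha_t,\beta_t$ refer to $\rho$. Put $\bar\alpha_t(y)=\Ex[\alpha_t(X)|Y=y]$, $\bar\beta_t(x)=\Ex[\beta_t(Y)|X=x]$ and $\Lambda=\sqrt{\ln M}>1$. Take one copy of $L^2(\mathbb R^2)$ for each transcript, and define vectors in the direct sum by
\[
u_x=\Big(s(t)\,\mathbf 1_{[0,\alpha_t(x)]\times[0,\Lambda\bar\beta_t(x)]}\Big)_t,\qquad
v_y=\Big(\mathbf 1_{[0,\Lambda\bar\alpha_t(y)]\times[0,\beta_t(y)]}\Big)_t.
\]
Since $\alpha_t(x)\bar\beta_t(x)=\Pr[\Pi=t|X=x]$, we have $\|u_x\|^2=\Lambda$. Likewise $\|v_y\|^2=\Lambda$. Hence
\[
\Ex\big[\GT_M(X,Y)\langle u_X,v_Y\rangle\big]=\frac1W\sum_{x,y}H(x,y)\langle u_x,v_y\rangle\le\frac{4M\Lambda}W\le\frac4{\sqrt{\ln M}}.
\]
On the other hand,
\[
\langle u_x,v_y\rangle=\sum_ts(t)\min\{\alpha_t(x),\Lambda\bar\alpha_t(y)\}\min\{\beta_t(y),\Lambda\bar\beta_t(x)\}.
\]
So $\Ex|B_\rho(X,Y)-\langle u_X,v_Y\rangle|$ is at most the probability that $\alpha_\Pi(X)>\Lambda\bar\alpha_\Pi(Y)$ or $\beta_\Pi(Y)>\Lambda\bar\beta_\Pi(X)$. The log-likelihood ratio $\log(\alpha_\Pi(X)/\bar\alpha_\Pi(Y))$ has mean $I(\Pi;X|Y)$. Its negative part has mean at most $1$, because $q\log(1/q)\le1$ on $[0,1]$. By Markov's inequality, the first event has probability at most $(I(\Pi;X|Y)+1)/\log\Lambda$. The second is symmetric. Altogether,
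\[
\gamma\le\frac4{\sqrt{\ln M}}+\frac{2(\IC(\rho)+2)}{\log\ln M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GT}]
For the upper bound, let $0<\eta\le\min\{\epsilon,1/(8N)\}$. With equal probabilities, either Alice announces a sign of mean $8\eta x$, or Bob announces a sign of mean $-8\eta(y-1/2)$. The bias is $4\eta(x-y+1/2)$. So this computes $[\GT_N,1/2-\eta]$ at cost at most $J=64\eta^2N^2$. Apply Theorem \ref{thm:amplify} to go from advantage $\eta$ to advantage $\epsilon$, with $k=\epsilon/\eta$. As $\eta\to0$ we have $kJ\to0$, while $kJ/\eta=64\epsilon N^2$. The first two terms vanish in the limit, and the third is $O(\epsilon L(\epsilon N^2))$.

For the lower bound, let $\pi$ compute $[\GT_N,1/2-\epsilon]$, and put $J=\IC(\pi)$ and $B=B_\pi$. If $x<x'$, then $B(x',x+1)-B(x,x+1)\ge4\epsilon$. By \eqref{eq:four},
\begin{equation}\label{eq:monotone}
B(x',y)-B(x,y)\ge4\epsilon-3J\qquad\text{for all }x<x'\text{ and all }y.
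\end{equation}

\noindent\textbf{Case 1}: $J\le\epsilon$. Sum \eqref{eq:monotone} over consecutive rows and use \eqref{eq:two}. This gives $(N-1)\epsilon\le3\sqrt J$. So $J\ge\epsilon^2N^2/36=\Omega(\epsilon L(\epsilon N^2))$.

\medskip
\noindent\textbf{Case 2}: $J\ge1$. Lemma \ref{lem:GT} gives $\epsilon L(N)=O(J)$, and $L(\epsilon N^2)\le2L(N)$.

\medskip
\noindent\textbf{Case 3}: $\epsilon<J<1$. Let $M=\lfloor\sqrt\epsilon N\rfloor\le N/2$. If $M\le1$, then $\epsilon N^2<4$ and $J>\epsilon$ is already enough. Assume $M\ge2$. We will find a copy of $\GT_M$ on which $|B|\le12J$. Let
\[
r=\lfloor(N-1)/M\rfloor\ge N/M-1\ge N/(2M)\ge1/(2\sqrt\epsilon).
\]
By \eqref{eq:two}, the $r$ differences $B(m+M,1)-B(m,1)$ for $m=1,1+M,\dots,1+(r-1)M$ sum to at most $3\sqrt J$. Fix $m$ for which the difference is at most $6\sqrt{\epsilon J}\le6J$, and let $U=\{m+1,\dots,m+M\}$. For $y\in U$ we have $B(m,y)<0<B(m+M,y)$. By \eqref{eq:four} these two values differ by at most $9J$. So for all $x,y\in U$, \eqref{eq:monotone} gives
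\[
-12J\le B(m,y)-3J\le B(x,y)\le B(m+M,y)+3J\le12J.
\]
The protocol $\rho$ of Lemma \ref{lem:small} therefore has $\GT_N\cdot B_\rho\ge\epsilon/(5KJ)$ on $U\times U$, and $\IC(\rho)\le3$. By Lemma \ref{lem:GT}, $\epsilon L(M)=O(J)$. Finally $\epsilon N^2<(M+1)^2\le M^4$, so $L(\epsilon N^2)\le4L(M)$.
\end{proof}

\subsection{The Gap-Hamming example}

For $x,y\in\{0,1\}^n$ at Hamming distance $d$, let $\GHD_n(x,y)$ be $1$ if $d\le n/2-\sqrt n$, and $-1$ if $d\ge n/2+\sqrt n$. By \cite[Theorem 1.3]{KLLRX15}, there is a constant $n_0$ such that $\IC(\GHD_n,1/3)=\Omega(n)$ for $n\ge n_0$. Lowering the error, or allowing priors outside the domain, can only increase this quantity.

\begin{theorem}\label{thm:GHD}
For every $n\ge n_0$ and every $0<\epsilon\le1/4$,
\[
\ICs(\GHD_n,1/2-\epsilon)=\Theta(\epsilon\sqrt n+\epsilon^2n).
\]
\end{theorem}

\begin{proof}
Comparing one random coordinate takes two bits and has bias $1-2d/n$. Scaling this protocol by $\epsilon\sqrt n$ gives the upper bound. Scaling any protocol for $[\GHD_n,1/2-\epsilon]$ by $1/(4\epsilon)$ yields error $1/4$, which gives the lower bound $\Omega(\epsilon^2n)$. Since $\GHD_n$ is an XOR function, Corollary \ref{cor:bounded} gives the lower bound $\Omega(\epsilon\sqrt n)$.
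\end{proof}

\begin{remark}
Corollary \ref{cor:bounded} fails for the internal information complexity $\IC_\mu(f,\cdot)$ with respect to a fixed prior. Take $\mu$ with $\IC_\mu(\GHD_n,1/4)=\Omega(n)$, and let $\epsilon=1/\sqrt n$. Give each player a new input $\bot$, on which the function is undefined. Let $\mu'$ sample from $\mu$ with probability $\epsilon$, and be $(\bot,\bot)$ otherwise. Then $\IC_{\mu'}(\pi)=\epsilon\IC_\mu(\pi)$ for every $\pi$. So under $\mu'$, advantage $\epsilon$ costs $O(\epsilon)$, while error $1/4$ costs $\Omega(1/\epsilon)$.
\end{remark}

\subsection{Tightness of the amplification theorem}

\begin{theorem}\label{thm:tight}
There is a constant $C_0$ with the following property. Let $0<\epsilon\le\delta\le1/4$, $k=\delta/\epsilon$ and $J\ge C_0\epsilon^2$. Then there is a possibly partial function $f$ with
\[
\IC^\ext(f,1/2-\epsilon)\le J\qquad\text{and}\qquad\IC(f,1/2-\delta)=\Omega(\Phi(\epsilon,k,J)),
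\]
where $\Phi$ is defined in \eqref{eq:Phi}. If $kJ\le1$, one can take $f=\GT_N$ for some $N$.
\end{theorem}

\begin{proof}
It suffices to match the largest of the three terms of $\Phi$. Let $C_1$ be the constant in the upper bound of Theorem \ref{thm:GT}, and $C_0=12C_1$. Let $N$ be the largest integer with $C_1\epsilon L(\epsilon N^2)\le J$. Then $N\ge2$, and $\IC^\ext(\GT_N,1/2-\epsilon)\le J$. By the maximality of $N$,
\[
3\epsilon N^2\ge L(\epsilon N^2)\ge\frac14L(\epsilon(N+1)^2)>\frac J{4C_1\epsilon}.
\]
Hence $\delta L(\delta N^2)\ge\delta L(\epsilon N^2)=\Omega(kJ)$, and $\delta N^2=\Omega(kJ/\epsilon)$. By Theorem \ref{thm:GT}, $\GT_N$ matches the first and third terms. If $kJ\le1$, the second term is at most the first, and we are done.

For the second term let $n=\lfloor c_0J\min\{J,1\}/\epsilon^2\rfloor$, where $c_0>0$ is a small constant. If $n<n_0$, then $\min\{J,1\}^2=O(\epsilon^2)$. In this case $k\min\{J,1\}=O(1)$, so the second term is $O(kJ)$ and is already matched. Suppose $n\ge n_0$. We have $\epsilon\sqrt n+\epsilon^2n\le(\sqrt{c_0}+c_0)J$. For $c_0$ small enough, Theorem \ref{thm:GHD} gives $\IC^\ext(\GHD_n,1/2-\epsilon)\le J$. It also gives $\IC(\GHD_n,1/2-\delta)=\Omega(\delta^2n)=\Omega(k^2J\min\{J,1\})$.
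\end{proof}

\section{Discussion and open problems}\label{sec:prob}

Theorems \ref{thm:amplify} and \ref{thm:tight} show where a majority vote is the right tool in the worst case. It is optimal while the cost stays below the advantage, and again once the cost exceeds one bit. In between, the price per unit of advantage is almost constant. Several questions remain.

\medskip
\noindent\textbf{Problem 1}: Our example for the term $\sigma^2$ in \eqref{eq:intro-amplify} is a partial function. Can the exponent $2$ be lowered for total functions?

\medskip
\noindent\textbf{Problem 2}: Private cheating runs $\pi$ on pairs such as $(x,y_0)$, which may lie outside the domain of a partial function. Does Theorem \ref{thm:amplify} hold if only priors supported on the domain are charged, as in \cite{She26}?

\medskip
\noindent\textbf{Problem 3}: The constant $K=2^{15}$ in Theorem \ref{thm:structure} has not been optimized. What is its best value as $J\to0$, and is it related to Grothendieck's constant?

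\end{document}
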